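\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Assumption]{assumption}
\declaretheorem[name=Fact]{fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Expl}{\mathcal{E}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\VI}{\mathrm{VI}}

\title{A short convergence proof\\ for magnet replacement with Gaussian strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized learning in games pulls each player toward a reference strategy, called the magnet, which is periodically replaced by the regularized solution. Kub\'{\i}\v{c}ek, Lis\'y and Sandholm proved that, with Gaussian strategies in a convex-concave game, the magnets converge to a profile with exploitability at most $(M_1+M_2)\smin^2/2$. Their proof, like the standard analysis of the \textit{proximal point method}, takes an equilibrium from an existence theorem and tracks the distance to it. We give a proof that needs no equilibrium in advance. If the iteration is restarted at one of its cluster points, it repeats the same step forever, so in a bounded action space that step is zero. The proof has one lemma, keeps the hypotheses and the constant, and uses no minimax theorem, no Brouwer theorem and no telescoping sum. We also derive their linear rate for a fixed magnet from the triangle inequality.
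\end{abstract}

\section{Introduction}
Simultaneous gradient steps can circle the equilibrium of a zero-sum game without approaching it. A successful remedy is to penalize the KL divergence to a magnet strategy \citep{perolat2021,sokota2023}. The penalty makes the dynamics converge, but it also moves their limit. To remove this bias, the limit is made the new magnet and the process is repeated.

\citet{kubicek2026} carried this scheme to continuous actions in their algorithm Magnetic Mixture Policy Optimization. They support it with two theorems about strategies given by a single Gaussian. The first says that projected gradient steps solve the regularized game at a linear rate. The second, their main guarantee, says that the magnets converge to an approximate Nash equilibrium of the original game. The proofs pass through ten intermediate statements and quote the existence of solutions to variational inequalities.

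In this work, we prove both theorems with one lemma. The main saving comes from comparing each magnet with the next one, instead of with an equilibrium. This comparison shows that steps never get longer, and that a step as long as its predecessor is the same vector. Starting from a cluster point, all steps have equal length. They therefore trace an arithmetic progression, which a bounded set can contain only if it is constant. This one observation shows both that a fixed magnet exists and that the sequence finds it.

The ingredients are classical, and Section~\ref{sec:related} credits them. Our contribution is the short and complete proof. Beyond calculus and compactness, it uses only Euclidean projection, the contraction principle and Jensen's inequality.

\section{Background}
We use the setting of \citet{kubicek2026}. Player $i\in\{1,2\}$ has a nonempty compact interval $\A_i$ of actions, and $\A=\A_1\times\A_2$. Player 1 maximizes the payoff $u$ and Player 2 minimizes it. Actions are scalar, as in the original theorems; Appendix~\ref{app:add} covers vectors.

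A Gaussian profile is a vector $\pi=(\mu_1,\sigma_1,\mu_2,\sigma_2)$ with $\mu_i\in\A_i$ and $\sigma_i\ge\smin>0$, in which player $i$ plays $\pi_i=\mathcal N(\mu_i,\sigma_i^2)$. With independent standard normal variables $Z_1,Z_2$, its expected payoff is
$$U(\pi)=\E\,u(\mu_1+\sigma_1Z_1,\ \mu_2+\sigma_2Z_2).$$
Its exploitability is
$$\Expl(\pi)=\sup_{a\in\A}\Big[\E_{y\sim\pi_2}u(a_1,y)-\E_{x\sim\pi_1}u(x,a_2)\Big].$$
Allowing mixed deviations on $\A_i$ gives the same value, since their payoffs are averages of pure ones.

Gaussian samples can leave $\A$, so $u$ is defined on all of $\R^2$. The game is \textit{convex-concave} if $u$ is concave in $a_1$ and convex in $a_2$ on $\R^2$, and suprema of derivatives are also taken over $\R^2$. The original proof uses these conventions implicitly, when it treats the Gaussian game as monotone and expands $u$ at an arbitrary sample.

\section{Magnet regularization of Gaussian strategies}

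\subsection{Fixed magnet}
Let $\Pi$ be a nonempty closed convex set of Gaussian profiles, and let $\pi^M\in\Pi$ be the magnet. The game field is $V=(-\nabla_{\pi_1}U,\nabla_{\pi_2}U)$. The gradients of the two penalties $D_{\mathrm{KL}}(\pi_i,\pi_i^M)$ form the field
\begin{equation}
\label{eq:R}
R(\pi)=\left(\frac{\mu_i-\mu_i^M}{(\sigma_i^M)^2},\ \ \frac{\sigma_i}{(\sigma_i^M)^2}-\frac1{\sigma_i}\right)_{i=1,2}.
\end{equation}
For a regularization strength $\eta$, put $V^R=V+\eta R$. A profile $\pi^*\in\Pi$ solves the regularized problem $\VI(V^R,\Pi)$ if
\begin{equation}
\label{eq:VI}
\langle V^R(\pi^*),\pi-\pi^*\rangle\ge0\qquad\forall\pi\in\Pi.
\end{equation}
Projected gradient descent ascent with learning rate $\alpha$ iterates the map $T(\pi)=P_\Pi(\pi-\alpha V^R(\pi))$, where $P_\Pi$ is the Euclidean projection. The following assumption of \citet{kubicek2026} is in force throughout.

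\begin{assumption}
\label{as:lip}
The field $V$ is defined and $L_V$-Lipschitz on the strategy set.
\end{assumption}

We also keep their constants,
$$\delta_R=\min_i\frac1{(\sigma_i^M)^2},\qquad L_R=\frac1{\smin^2}+\max_i\frac1{(\sigma_i^M)^2},\qquad \delta_M=\eta\delta_R-L_V,\qquad L_M=\eta L_R+L_V.$$

\begin{restatable}{theorem}{FixedMagnet}
\label{thm:fixed}
If $\eta>L_V/\delta_R$, then $\VI(V^R,\Pi)$ has exactly one solution $\pi^*$. For $0<\alpha<2\delta_M/L_M^2$ and any $\pi^0\in\Pi$, the iterates $\pi^{k+1}=T(\pi^k)$ satisfy
$$\|\pi^k-\pi^*\|^2\le r^k\|\pi^0-\pi^*\|^2,\qquad r=1-2\alpha\delta_M+\alpha^2L_M^2<1.$$
\end{restatable}

The reason is that $R$ acts on each coordinate separately. A step along $-R$ shrinks every coordinate of the difference between two profiles, and $V$ is too weak to undo this.

\subsection{Magnet replacement}
Let $\Pi^{\smin}$ be the set of profiles with means in $\A$ and $\sigma_1=\sigma_2=\smin$. For a magnet $\pi^M$ in this set, let $\Psi(\pi^M)$ be the solution of $\VI(V^R,\Pi^{\smin})$. Here $\delta_R=1/\smin^2$, so Theorem~\ref{thm:fixed} shows that $\Psi$ is well defined when $\eta>L_V\smin^2$. The main theorem reads as follows.

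\begin{restatable}{theorem}{MovingMagnet}
\label{thm:main}
Let the game be convex-concave with $u$ twice continuously differentiable, put $M_i=\sup|\partial^2u/\partial a_i^2|$, and let $\eta>L_V\smin^2$. For every $\pi^{M,0}\in\Pi^{\smin}$, the magnets $\pi^{M,t+1}=\Psi(\pi^{M,t})$ converge to a fixed point $\pi^*$ of $\Psi$, and
$$\Expl(\pi^*)\le\frac{M_1+M_2}{2}\,\smin^2.$$
\end{restatable}

Appendix~\ref{app:proofs} contains both proofs in full. The proof of Theorem~\ref{thm:main} rests on a single inequality, which bounds what the players can gain by shifting their means in terms of the last step of the magnet. Two copies of it, added together, compare consecutive steps and lead to the arithmetic progression. One copy, taken at the limit, says that no shift of the means is profitable. Jensen's inequality then passes from shifted Gaussians to pure actions.

\section{Comparison of the proofs}
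The proof of \citet{kubicek2026} follows the usual route for proximal point methods. It has four stages:
\begin{enumerate}
\item Obtain an equilibrium of the Gaussian game from an existence theorem.
\item Show that the squared distance to it drops by at least the squared step, and sum over time to see that the steps vanish.
\item Pass to the limit to show that a cluster point is itself an equilibrium.
\item Use that the distance to this cluster point never increases.
\end{enumerate}
The first stage is brief only because it is quoted. The fact used there, that a continuous variational inequality on a compact convex set has a solution \citep{hartman1966}, is equivalent to Brouwer's theorem. One can substitute a minimax theorem \citep{sion1958,komiya1988} or a limit of vanishing regularization, but each is a separate argument that leaves the other three stages in place.

Our proof replaces the first three stages by the arithmetic progression and keeps only the fourth. The existence of an equilibrium of the Gaussian game comes out as a conclusion. Table~\ref{tab:compare} also lists the smaller savings.

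\begin{table}[h]
\centering
\begin{tabular}{l|p{0.41\textwidth}|p{0.3\textwidth}}
 & \textbf{\citet{kubicek2026}} & \textbf{This work}\\ \hline
Fixed magnet & Jacobian integrals, strong monotonicity, expansion of a square & Mean value theorem, triangle inequality\\
Convergence & Existence theorem, telescoping, limit in the variational inequality & A bounded arithmetic progression is constant\\
Gaussian bias & Taylor expansion with a random remainder & Jensen's inequality\\
Auxiliary results & Six lemmas, three propositions, one theorem & One lemma
\end{tabular}
\caption{What each proof of Theorems~\ref{thm:fixed} and~\ref{thm:main} uses. Both also use projection and the contraction principle.}
\label{tab:compare}
\end{table}

\section{Related Work}
\label{sec:related}
\textit{Magnet regularization} for finite games was developed by \citet{perolat2021}, who introduced the replacement step, and by \citet{sokota2023}. \citet{abe2024} prove rates for a similar scheme in monotone games. For continuous actions, \citet{becker2026} bound the exploitability of entropy-regularized equilibria. The Gaussian formulation and the statements of Theorems~\ref{thm:fixed} and~\ref{thm:main} belong to \citet{kubicek2026}.

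\textit{The proximal point method} \citep{martinet1970,rockafellar1976} is what magnet replacement becomes at a fixed variance, because the KL divergence is then a multiple of the squared distance between the means. The convergence part of Theorem~\ref{thm:main} is thus a special case of Rockafellar's theorem on saddle functions, which we do not use. \citet{kohsaka2026} recently extended that theorem to Hadamard spaces, starting from a minimax theorem. Our Lemma~\ref{lem:step} is the firm nonexpansiveness of resolvents \citep{minty1962}. We write it with the gain function of \citet{nikaido1955} and prove it by adding two inequalities, as is usual for equilibrium problems \citep{combettes2005}.

\textit{Iterates of nonexpansive maps} are the subject of the work closest to our convergence argument. Restarting at a cluster point, where a monotone quantity has become constant, is the idea of LaSalle's invariance principle \citep{lasalle1960}. It was applied to nonexpansive maps by \citet{edelstein1964} and to contraction semigroups by \citet{dafermos1973}. \citet{baillon1978} and \citet{reich1987} showed, for averaged and firmly nonexpansive maps in Banach spaces, that the limiting step length equals the speed at which the orbit escapes. Bounded orbits therefore have vanishing steps. From this, \citet[Theorem~3.3]{borzdynski2015} deduce that a firmly nonexpansive map fixes every point of a bounded set that it maps onto itself. Our arithmetic progression is the compact Euclidean form of this phenomenon, in which the asymptotic estimates reduce to an exact equality.

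\textit{Gradient descent and Gaussian smoothing} supply the two remaining estimates. Our contraction factor for a fixed magnet is the classical one for gradient descent on a strongly convex function \citep{polyak1987}, plus a Lipschitz perturbation. The bound on the smoothing bias is also standard \citep{nesterov2017}.

\section{Conclusion}
We have reproved both convergence theorems of \citet{kubicek2026}, with their hypotheses and constants. Magnet replacement converges because a step that has stopped shrinking has also stopped turning, and a bounded action space leaves no room for such a step. Like the original results, ours concern one Gaussian per player and exact solutions of the regularized games. They do not cover mixtures or sampled gradients.

\section*{AI use statement}
This paper, including its proofs, was written by the AI model Claude. The proofs have not been formally verified.

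\begin{thebibliography}{99}
\small
\bibitem[Abe et~al.(2024)]{abe2024} K.~Abe, K.~Ariu, M.~Sakamoto, and A.~Iwasaki. Adaptively perturbed mirror descent for learning in games. In \textit{ICML}, 2024. arXiv:2305.16610.

\bibitem[Baillon et~al.(1978)]{baillon1978} J.~B. Baillon, R.~E. Bruck, and S.~Reich. On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. \textit{Houston J. Math.}, 4:1--9, 1978.

\bibitem[Becker and Sunberg(2026)]{becker2026} T.~Becker and Z.~Sunberg. Flow magnetic mirror descent for continuous zero-sum Markov games. arXiv:2612.39634, 2026.

\bibitem[Borzdy\'nski and Wi\'snicki(2015)]{borzdynski2015} S.~Borzdy\'nski and A.~Wi\'snicki. Applications of uniform asymptotic regularity to fixed point theorems. arXiv:1511.04069, 2015.

\bibitem[Combettes and Hirstoaga(2005)]{combettes2005} P.~L. Combettes and S.~A. Hirstoaga. Equilibrium programming in Hilbert spaces. \textit{J. Nonlinear Convex Anal.}, 6:117--136, 2005.

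\bibitem[Dafermos and Slemrod(1973)]{dafermos1973} C.~M. Dafermos and M.~Slemrod. Asymptotic behavior of nonlinear contraction semigroups. \textit{J. Funct. Anal.}, 13:97--106, 1973.

\bibitem[Edelstein(1964)]{edelstein1964} M.~Edelstein. On nonexpansive mappings. \textit{Proc. Amer. Math. Soc.}, 15:689--695, 1964.

\bibitem[Hartman and Stampacchia(1966)]{hartman1966} P.~Hartman and G.~Stampacchia. On some non-linear elliptic differential-functional equations. \textit{Acta Math.}, 115:271--310, 1966.

\bibitem[Kohsaka(2026)]{kohsaka2026} F.~Kohsaka. Sion's minimax theorem and the proximal point algorithm in Hadamard spaces. arXiv:2605.00728, 2026.

\bibitem[Komiya(1988)]{komiya1988} H.~Komiya. Elementary proof for Sion's minimax theorem. \textit{Kodai Math. J.}, 11:5--7, 1988.

\bibitem[Kub\'{\i}\v{c}ek et~al.(2026)]{kubicek2026} O.~Kub\'{\i}\v{c}ek, V.~Lis\'y, and T.~Sandholm. Regularized policy gradient with learned mixtures of Gaussians for games with continuous actions. arXiv:2609.36787, 2026.

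\bibitem[LaSalle(1960)]{lasalle1960} J.~P. LaSalle. Some extensions of Liapunov's second method. \textit{IRE Trans. Circuit Theory}, 7:520--527, 1960.

\bibitem[Martinet(1970)]{martinet1970} B.~Martinet. R\'egularisation d'in\'equations variationnelles par approximations successives. \textit{Rev. Fran\c{c}aise Informat. Recherche Op\'erationnelle}, 4:154--158, 1970.

\bibitem[Minty(1962)]{minty1962} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \textit{Duke Math. J.}, 29:341--346, 1962.

\bibitem[Nesterov and Spokoiny(2017)]{nesterov2017} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \textit{Found. Comput. Math.}, 17:527--566, 2017.

\bibitem[Nikaid\^o and Isoda(1955)]{nikaido1955} H.~Nikaid\^o and K.~Isoda. Note on non-cooperative convex games. \textit{Pacific J. Math.}, 5:807--815, 1955.

\bibitem[Perolat et~al.(2021)]{perolat2021} J.~Perolat et~al. From Poincar\'e recurrence to convergence in imperfect information games: Finding equilibrium via regularization. In \textit{ICML}, 2021. arXiv:2002.08456.

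\bibitem[Polyak(1987)]{polyak1987} B.~T. Polyak. \textit{Introduction to Optimization}. Optimization Software, 1987.

\bibitem[Reich and Shafrir(1987)]{reich1987} S.~Reich and I.~Shafrir. The asymptotic behavior of firmly nonexpansive mappings. \textit{Proc. Amer. Math. Soc.}, 101:246--250, 1987.

\bibitem[Rockafellar(1976)]{rockafellar1976} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \textit{SIAM J. Control Optim.}, 14:877--898, 1976.

\bibitem[Sion(1958)]{sion1958} M.~Sion. On general minimax theorems. \textit{Pacific J. Math.}, 8:171--176, 1958.

\bibitem[Sokota et~al.(2023)]{sokota2023} S.~Sokota et~al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. In \textit{ICLR}, 2023.
\end{thebibliography}

\newpage
\appendix
\section{Proofs}
\label{app:proofs}

\begin{fact}
\label{fact:basic}
Let $\Pi$ be a nonempty closed convex subset of a Euclidean space.
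\begin{enumerate}
\item The projection $P_\Pi$ is $1$-Lipschitz. A point $x\in\Pi$ equals $P_\Pi(x-v)$ if and only if $\langle v,z-x\rangle\ge0$ for all $z\in\Pi$.
\item (Banach) A map $\Pi\to\Pi$ with Lipschitz constant below $1$ has exactly one fixed point.
\end{enumerate}
\end{fact}

\FixedMagnet*
\begin{proof}
Fix any $\alpha$ in the stated range, which is nonempty because $\delta_M>0$. Each coordinate of $R$ in \eqref{eq:R} depends only on the matching coordinate of $\pi$. Its derivative, $(\sigma_i^M)^{-2}$ or $(\sigma_i^M)^{-2}+\sigma_i^{-2}$, lies in $[\delta_R,L_R]$. By the mean value theorem in each coordinate, the map $\pi\mapsto\pi-\alpha\eta R(\pi)$ is Lipschitz with constant $\max\{1-\alpha\eta\delta_R,\ \alpha\eta L_R-1\}$. Subtracting $\alpha V$ adds at most $\alpha L_V$ to this constant, and projecting adds nothing. So $T$ is Lipschitz with constant
\begin{equation}
\label{eq:q}
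q=\max\{1-\alpha\delta_M,\ \alpha L_M-1\}.
\end{equation}
Since $0<\delta_M\le L_M$, both $(1-\alpha\delta_M)^2$ and $(\alpha L_M-1)^2$ are at most $r$, and $r<1$ by the choice of $\alpha$. By Fact~\ref{fact:basic}, $T$ has exactly one fixed point $\pi^*$, and its fixed points are precisely the solutions of \eqref{eq:VI}. Each iteration multiplies $\|\pi^k-\pi^*\|^2$ by at most $q^2\le r$.
\end{proof}

From now on the hypotheses of Theorem~\ref{thm:main} hold. We write $\sigma=\smin$ and identify a profile in $\Pi^{\smin}$ with its pair of means in $\A$. Then $U$ is a function on $\A$. As an average of translates of $u$, it is concave in the first mean and convex in the second. Define the step from a magnet $m$, and the total gain from unilateral deviations from $x$ to $z$, by
$$s(m)=\Psi(m)-m,\qquad G(x,z)=U(z_1,x_2)-U(x_1,z_2).$$
Note that $G(x,z)=-G(z,x)$.

\begin{lemma}
\label{lem:step}
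For all $m,m',z\in\A$,
\begin{gather}
G(\Psi(m),z)\le\frac{\eta}{\sigma^2}\,\langle s(m),z-\Psi(m)\rangle,\label{eq:gain}\\
\|\Psi(m)-\Psi(m')\|^2+\|s(m)-s(m')\|^2\le\|m-m'\|^2.\label{eq:firm}
\end{gather}
\end{lemma}
\begin{proof}
Let $x=\Psi(m)$ and $x'=\Psi(m')$. Then
$$G(x,z)\le\partial_1U(x)(z_1-x_1)-\partial_2U(x)(z_2-x_2)\le\frac{\eta}{\sigma^2}\,\langle x-m,z-x\rangle.$$
The first inequality is concavity and convexity. The second is \eqref{eq:VI}, where the standard deviations drop out because they are fixed. This proves \eqref{eq:gain}.

Add \eqref{eq:gain} for $(m,x')$ and for $(m',x)$. The left sides cancel, leaving $\langle x-x',\,s(m)-s(m')\rangle\le0$. Squaring $m-m'=(x-x')-(s(m)-s(m'))$ now gives \eqref{eq:firm}.
\end{proof}

\MovingMagnet*
\begin{proof}
\textit{Convergence.} Let $\mu^t\in\A$ be the means of $\pi^{M,t}$. By \eqref{eq:firm}, the map $\Psi$ is $1$-Lipschitz, and the choice $m'=\Psi(m)$ gives
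\begin{equation}
\label{eq:turn}
\|s(\Psi(m))\|^2+\|s(\Psi(m))-s(m)\|^2\le\|s(m)\|^2.
\end{equation}
So the lengths $\|s(\mu^t)\|$ are nonincreasing and have a limit $d$. By compactness, some subsequence $\mu^{t_k}$ converges to a point $\mu^*\in\A$. Restart the iteration there and put $p^n=\Psi^n(\mu^*)$. By continuity $p^n=\lim_k\mu^{t_k+n}$, so $\|s(p^n)\|=d$ for every $n\ge0$. Then \eqref{eq:turn} at $m=p^n$ forces $s(p^{n+1})=s(p^n)$, and hence
$$p^n=\mu^*+n\,s(\mu^*)\qquad\forall n\ge0.$$
These points lie in the bounded set $\A$, so $s(\mu^*)=0$. Thus $\mu^*$ is a fixed point of the $1$-Lipschitz map $\Psi$, and $\|\mu^t-\mu^*\|$ is nonincreasing. It tends to $0$ along $t_k$, so $\mu^t\to\mu^*$. Let $\pi^*$ be the profile with these means.

\textit{Exploitability.} We may assume that $M_1$ and $M_2$ are finite. Then $u$ grows at most quadratically in each variable separately, so the one-variable expectations below are finite. Fix $a\in\A$. For every $y$, the function $x\mapsto u(x,y)+\frac{M_1}2(x-a_1)^2$ is convex, so Jensen's inequality gives $u(a_1,y)\le\E\,u(a_1+\sigma Z_1,y)+\frac{M_1}2\sigma^2$. Averaging over $y\sim\pi_2^*$, and arguing in the same way with $-u$ for Player 2, we get
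$$\E_{y\sim\pi_2^*}u(a_1,y)\le U(a_1,\mu_2^*)+\frac{M_1}2\sigma^2,\qquad -\E_{x\sim\pi_1^*}u(x,a_2)\le-U(\mu_1^*,a_2)+\frac{M_2}2\sigma^2.$$
The right sides add up to $G(\mu^*,a)+\frac{M_1+M_2}2\sigma^2$. Since $s(\mu^*)=0$, inequality \eqref{eq:gain} gives $G(\mu^*,a)\le0$. Taking the supremum over $a$ finishes the proof.
\end{proof}

\section{Additional results}
\label{app:add}
The following remarks are not needed for the two theorems.

\paragraph{Larger learning rates} The factor $q$ in \eqref{eq:q} is below $1$ for all $0<\alpha<2/L_M$. The iterates of Theorem~\ref{thm:fixed} therefore converge linearly on this whole range, which is $L_M/\delta_M$ times longer than the stated one.

\paragraph{Sum of squared steps} On the way to Theorem~\ref{thm:main}, \citet{kubicek2026} bound $\sum_t\|\mu^{t+1}-\mu^t\|^2$ by the squared diameter of $\A$. This can be recovered afterwards by summing \eqref{eq:firm} over $t$, with $m=\mu^t$ and $m'=\mu^*$.

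\paragraph{Vector actions} Let $\A_i\subset\R^{N_i}$ be compact and convex, let the Gaussians have independent coordinates, and let $M_i$ bound the operator norm of the Hessian of $u$ in $a_i$. The proofs carry over with gradients in place of partial derivatives. The only numerical change is $\E\|\sigma Z_i\|^2=N_i\sigma^2$, which gives the bound $\frac12(N_1M_1+N_2M_2)\smin^2$.

\paragraph{Sharpness} For $u=\frac12(M_2a_2^2-M_1a_1^2)$ and $\A=[-1,1]^2$, a profile in $\Pi^{\smin}$ has exploitability $\frac12\sum_iM_i(\mu_i^2+\smin^2)$. So the constant in Theorem~\ref{thm:main} cannot be lowered.

\end{document}
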